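\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{\lVert #1\rVert_{*}}
\DeclareMathOperator*{\avg}{avg}

\title{Tight Lower Bounds for Memoryless Adaptive Sampling Methods\\ in Nonconvex Finite-Sum Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free worst-case cost of methods for nonconvex finite sums whose steps are linear combinations of component gradients at the current iterate. Suppose that the $n$ component gradients are $L$-Lipschitz and within $\sigma$ of their mean, and that the initial optimality gap is at most $\Delta$. For small $\eps$, reaching gradient norm $\eps$ then takes $\Theta(\min\{n,\sigma^2/\eps^2\}\,L\Delta/\eps^2)$ gradient evaluations. The lower bound holds on a single problem for all choices of samples, sample sizes and real weights, even if they are made with full knowledge of the problem. For $M$-Lipschitz Hessians we obtain $\Theta(\min\{n,\sigma^2/\eps^2\}\sqrt M\Delta/\eps^{3/2})$ gradient evaluations for subsampled trust-region and cubic regularization methods with nonnegative sample weights and accurately solved subproblems. In both classes, uniform samples of constant size are therefore optimal in the worst case, and no selection rule attains the rate of variance reduction.
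\end{abstract}

\section{Introduction}

Training a statistical model usually means solving
\[
\min_{x\in\R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x)
\]
with one function $f_i$ per data point. If $F$ is nonconvex, the standard goal is an \emph{$\eps$-critical} point, that is, a point with $\|\nabla F(x)\|\le\eps$.

Sampling makes iterations cheap, but the sampling error has to be controlled. Variance-reduced methods do this by storing gradient information from earlier iterates. Adaptive sampling methods compute each step from the current sample and adjust that sample instead. The ASTR method of \citet{MS} is a trust-region method of the second kind, and in their experiments it outperforms a tuned variance-reduced method. They prove that its sample eventually contains all data points. They also suggest three possible improvements: other rules for selecting the samples, rules that decrease the sample size, and other kinds of curvature information.

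Behind these suggestions lies a general question. Can a sufficiently good choice of samples make up for the lack of memory? The usual oracle lower bounds cannot settle it, because they also apply to variance-reduced methods.

In this paper we show that the worst-case answer is no. With $L$, $M$, $\Delta$ and $\sigma\ge\eps$ as in the abstract, put
\begin{equation}\label{eq:par}
s_*:=\min\{n,\sigma^2/\eps^2\},\qquad N_1:=L\Delta/\eps^2,\qquad N_2:=\sqrt M\Delta/\eps^{3/2}.
\end{equation}
For sufficiently small $\eps$ and in sufficiently high dimension, we prove the following bounds on the number of component gradients.
\begin{itemize}
\item Methods that step in the span of the sampled gradients at the current iterate need $\Omega(s_*N_1)$. Their weights may have any sign and any size.
\item Subsampled trust-region and cubic regularization methods need $\Omega(s_*N_2)$ if their sample weights are nonnegative and their subproblems are solved to residual $\eps$. Their radii are unrestricted.
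\item Heavy-ball methods with nonnegative step sizes and momentum parameters in $[0,1]$ need $\Omega(s_*N_1/\log(2s_*))$.
\end{itemize}
Uniform samples of constant size attain the first two bounds. In contrast, the variance-reduced SPIDER method needs only $O(s_*+\sqrt{s_*}\,N_1)$ gradients \citep{Fang}. The first bound also applies to ASTR with sampled Hessians when, as in its original analysis, the Hessians are not assumed to be Lipschitz.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:methods} defines the three classes of methods. Section~\ref{sec:theory} constructs the hard problems and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:practice} draws consequences for ASTR, and Section~\ref{sec:final} discusses the limits of the results.

\section{Related Literature}\label{sec:lit}

Attempts to improve sampling without storing gradients fall into three groups. The first adapts the sample size \citep{FS,Byrd,Bolla}. The second adapts the composition of the sample, through importance sampling \citep{ZZ}, reshuffling \citep{MKR}, weighted coresets \citep{CRAIG} or gradient balancing \citep{GraB}. The third adds sampled curvature \citep{KL,Blanchet,MS}. For Lipschitz Hessians, \citet{Trip} obtain the rate $\widetilde O(\eps^{-7/2})$ in this way, whereas variance reduction gives $O(\eps^{-3})$ \citep{Arj20}.

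Lower bounds for unrestricted algorithms were proved by \citet{Carmon} for exact gradients and by \citet{Arj23} for stochastic gradients. The $\eps^{-4}$ bound of the latter uses an oracle whose noise the algorithm cannot select. For finite sums with individually smooth components, \citet{Peng} prove the bound $\Omega(n+\sqrt n\,N_1)$, which SPIDER attains. These results do not separate sample selection from variance reduction.

Closest to our work are lower bounds for particular methods. \citet{DS} prove $\eps^{-4}$ bounds for stochastic gradient descent with externally supplied noise. \citet{SS} treat random permutations, and \citet{RLP} and \citet{Cha} treat arbitrary permutations, all with constant step sizes. A recent survey of reshuffling \citep{Survey} observes that the lower bounds it collects concern named methods with constant step sizes, and it lists nonconvex minimization as open. Our bounds allow arbitrary samples and step sizes.

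We borrow two devices: the chain of coordinates that must be activated in order \citep{Carmon}, and a smooth mask that singles out the last active coordinate \citep{Arj23}. The description of gradient steps on a quadratic by a polynomial is classical. What we add is a gate that small samples close and cannot reopen. For steps of arbitrary sign, the proof rests on the fact that this polynomial has only real roots.

\section{The Methods}\label{sec:methods}

We describe the sequences that a method can produce and place no condition on how it makes its choices. A \emph{run} is a sequence $x^0,x^1,\dots$ with steps $d^k=x^{k+1}-x^k$. Iteration $k$ uses a nonempty sample $S_k\subseteq\{1,\dots,n\}$ and weights $w_{k,i}\in\R$, and we write
\[
g^k:=\sum_{i\in S_k}w_{k,i}\nabla f_i(x^k),\qquad W_k:=\sum_{i\in S_k}w_{k,i}.
\]
The \emph{cost} of reaching $x^K$ is $\sum_{k<K}|S_k|$. Function values, Hessians and all work spent on choosing samples are free.

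\subsection{Span Runs}

In a \emph{span run}, $d^k=-g^k$ with arbitrary real weights. This covers mini-batch gradient methods with any selection rule, any line search and any per-sample clipping or normalization. It also covers first-order trust-region steps and preconditioning by the regularized empirical Fisher matrix of the sample.

\subsection{Newton Runs}

In a \emph{Newton run}, the weights are nonnegative, $W_k=1$, and
\begin{equation}\label{eq:newton}
\|(A^k+\mu_kI)d^k+g^k\|\le\eps
\end{equation}
for some $\mu_k\ge0$ and some convex combination $A^k$ of $D^2f_1(x^k),\dots,D^2f_n(x^k)$. Exact solutions of the Euclidean trust-region and cubic regularization subproblems satisfy \eqref{eq:newton} with zero residual, for every radius and regularization parameter \citep{CGT00,NP}.

Methods that reject steps or return to earlier iterates are included in these two classes. Deleting the abandoned iterations leaves a run of no greater cost.

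\subsection{Momentum Runs}

In a \emph{momentum run}, $d^k=\theta_kd^{k-1}-g^k$ with $d^{-1}=0$, $\theta_k\in[0,1]$ and $W_k\ge0$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}\label{a:gap}
$F(x^0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}\label{a:lip}
Every $f_i$ is twice continuously differentiable, and $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

These are quantitative versions of the assumptions that \citet{MS} make on the problem.

\begin{assumption}\label{a:var}
$\|\nabla f_i(x)-\nabla F(x)\|\le\sigma$ for all $i$ and $x$.
\end{assumption}

Dropping A\ref{a:var} corresponds to $s_*=n$. The last assumption is used only for Newton runs.

\begin{assumption}\label{a:hess}
Every $D^2f_i$ is $M$-Lipschitz in the operator norm.
\end{assumption}

\subsection{The Hard Problems}\label{sec:hard}

The variable is $x=(y,v)$. To reach a critical point, a run must activate $y_1,\dots,y_J$ in order, and it can activate a coordinate only while $v$ is close to $\one$. Every sampled gradient drives $v$ away from $\one$, except in the coordinates that belong to the sampled component.

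We use absolute constants $\delta$, $\eta$ and $\kappa$, chosen in this order and each sufficiently small. The letter $C$ denotes absolute constants that do not depend on these three, and $C_\eta$ denotes constants that depend only on $\eta$. Thus $C_\eta\kappa$ is as small as we like.

Fix $C^\infty$ functions on $\R$, each with compactly supported derivative, as follows.
\begin{itemize}
\item $\alpha$, $\omega$ and $\gamma$ take values in $[0,1]$. We have $\alpha=0$ on $(-\infty,\frac72]$ and $\alpha=1$ on $[4,\infty)$; $\omega=0$ on $(-\infty,2]$ and $\omega=1$ on $[\frac52,\infty)$; $\gamma=1$ on $(-\infty,\frac1{20}]$ and $\gamma=0$ on $[\frac1{10},\infty)$.
\item $\beta\ge0$, $\beta'=-1$ on $[-2,2]$, and $\beta=0$ on $[\frac52,\infty)$.
\item $r_0=0$ on $[-1,1]$, $r_0\le0$ on $[-2,2]$, and $r_0\le-1$ on $(-\infty,-2]\cup[2,4]$. Moreover $r_0(t)=t-5$ on $[3,6]$, and $r_0$ is nondecreasing on $[3,\infty)$.
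\item $r_1(t)=t/4$ on $[-1,1]$, $|r_1|\le\frac12$, and $r_1=0$ outside $[-2,2]$.
\end{itemize}
Let $\rho(t):=\int_0^t(r_0+\kappa r_1)$. For $y\in\R^J$, with the constant $y_0:=5$, define
\[
\varphi(y):=\sum_{j=1}^J\alpha(y_{j-1})\,\beta(y_j)\,\gamma\Big(\sum_{l>j}\omega(y_l)\Big).
\]

Given $m\le n$, divide the components into $m$ \emph{groups} of sizes $n_1,\dots,n_m\ge n/(2m)$. The coordinates of $v$ are indexed by $\mathcal A:=\{1,\dots,m\}\times\{1,\dots,D\}$. The index $a=(g,l)$ belongs to group $g$ and has curvature $\lambda_a:=1+(l-1)/D$. Let $\mathcal A_g$ be the set of indices of group $g$, and let $\avg_a$ denote the mean over $\mathcal A$. Norms and gradients refer to
\[
\|(y,v)\|^2=\sum_jy_j^2+\avg_a v_a^2,
\]
which is the Euclidean norm after rescaling $v$. Starting from $x^0=(0,\one)$, we minimize
\begin{equation}\label{eq:F}
F(y,v):=\sum_{j=1}^J\rho(y_j)+H(v)+G(y,v),\qquad G:=\kappa\,\gamma(B(v))\,\varphi(y),\qquad B(v):=\avg_a b(v_a).
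\end{equation}
A component $i$ in group $g$ is
\begin{equation}\label{eq:fi}
f_i(y,v):=F(y,v)+\avg_a\lambda_a\Big(1-\frac n{n_g}1_{\{a\in\mathcal A_g\}}\Big)v_a.
\end{equation}
The remaining ingredients depend on the type of run.
\begin{center}
\begin{tabular}{llll}
\toprule
Run & $D$ & $H(v)$ & $b(t)$\\
\midrule
span & $100m$ & $\frac12\avg_a\lambda_a(v_a-1)^2$ & $b_\eta(t)$\\
Newton & $1$ & $\frac12\|v-\one\|^2$ & $(t-1)^2/(10\eta^2)$\\
momentum & $1$ & $\frac12\sqrt{1+\|v-\one\|^2}$ & $(t-1)^2/(10\eta^2)$\\
\bottomrule
\end{tabular}
\end{center}
Here $b_\eta:\R\to[0,1]$ is $C^\infty$, equals $0$ for $|t-1|\le\eta/2$ and equals $1$ for $|t-1|\ge\eta$.

A point, or an iteration that starts from it, is \emph{open} if $B(v)<\frac1{10}$ and \emph{closed} otherwise. At an open point of the first problem, more than $90\%$ of the indices satisfy $|v_a-1|<\eta$. In the other two problems, a point is open exactly when $\|v-\one\|<\eta$.

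\subsection{Theoretical Results}

The first lemma is proved in the appendix.

\begin{lemma}\label{lem:basic}
The three problems have the following properties.
\begin{enumerate}
\item[(i)] $F$ is the mean of the $f_i$, and $F(x^0)-\inf F\le CJ$. We have $\|\nabla f_i-\nabla F\|\le4\sqrt m$, and $f_i=F$ if $m=1$.
\item[(ii)] $\|\nabla G\|,\|D^2G\|\le C_\eta\kappa$ and $\|D^2f_i\|\le C$. In the Newton problem, $D^2f_i$ is $C$-Lipschitz.
\item[(iii)] All derivatives of $G$ vanish at closed points. If $|y_j|\le1$ and $y_{j-1}\le\frac72$, all derivatives of $G$ that involve $y_j$ vanish. If $y_{j-1}\ge3$ and $|y_l|\le1$ for all $l\ge j$, then locally $\varphi=\alpha(y_{j-1})\beta(y_j)$.
\item[(iv)] If $y_J\le4$, then $\|\nabla F\|\ge\kappa/2$.
\end{enumerate}
\end{lemma}

Until the rescaling in Theorem~\ref{thm:main}, the tolerance in \eqref{eq:newton} is $\kappa/16$. Call $y_j$ \emph{dormant} if $y_j=0$ in a span run, if $|y_j|\le\frac14$ in a Newton run, and if it has been zero at all iterates so far in a momentum run. By Lemma~\ref{lem:basic}(iii),
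\begin{equation}\label{eq:chain}
\text{a dormant $y_j$ stays dormant, unless the iteration is open and $y_{j-1}>\tfrac72$.}
\end{equation}
For Newton runs this holds because $|(\kappa/4+\mu_k)d_j^k+\kappa y_j^k/4|\le\kappa/16$, which makes $y_j^{k+1}$ a convex combination of $y_j^k$ and a point of $[-\frac14,\frac14]$.

The \emph{frontier} is the least $j\ge1$ such that $y_j,\dots,y_J$ are all dormant. It starts at $1$ and advances by at most one per iteration. A \emph{window} is a sequence of consecutive iterations of total cost at most $\eta m$. Our task is to bound the advance of the frontier in a window. For span runs we need two elementary facts.

\begin{lemma}\label{lem:poly}
Let $P(\lambda)=\prod_k(1-W_k\lambda)$ have at most $m$ factors, where the $W_k$ are real and $\sum_kW_k^2\ge\delta^2$. For $\zeta>0$, the set $\{\lambda\in[1,2]:|\log|P(\lambda)||\le\zeta\}$ is a union of at most $2(m+1)$ intervals of total length at most $24\sqrt\zeta/\delta$.
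\end{lemma}

\begin{proof}
The roots of $P$ divide $[1,2]$ into at most $m+1$ pieces. On each piece, $\psi:=\log|P|$ satisfies $\psi''=-\sum_kW_k^2/(1-W_k\lambda)^2$.

If $\psi''\le-a<0$ on a piece, then $\{|\psi|\le\zeta\}$ consists of at most two intervals there. On such an interval of length $t$, the midpoint value exceeds the mean of the endpoint values by at least $at^2/8$. Hence $t\le4\sqrt{\zeta/a}$.

If $P$ has a root in $[1,2]$, every piece has a root as an endpoint. For a piece of length $\ell$ we may then take $a=\ell^{-2}$, and the total length is at most $8\sqrt\zeta$. Otherwise there is one piece, and on it $-\psi''\ge\frac19\sum_k\min\{W_k^2,1\}\ge\delta^2/9$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\psi:\R\to\R$ be $\Lambda$-Lipschitz and $\Lambda|W|\le\frac12$. Then $z+W\psi(z)$ is the value of the flow of $\psi$ from $z$ at some time $W'$ with $|W'-W|\le\Lambda W^2$.
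\end{lemma}

\begin{proof}
If $\psi(z)=0$, take $W'=W$. Otherwise $|\psi(z+t\psi(z))/\psi(z)-1|\le\Lambda|t|\le\frac12$ for $|t|\le|W|$, and the travel time is $W'=\int_0^W\psi(z)/\psi(z+t\psi(z))\,dt$.
\end{proof}

The next two theorems share the following setup. Let $j\le J$ be the frontier at the start of a window. By \eqref{eq:chain}, the coordinates $y_j,\dots,y_J$ stay dormant until the first open iteration with $y_{j-1}>\frac72$. If there is none, nothing remains to be proved. Otherwise we renumber so that it is iteration $0$, and we write $p:=y_{j-1}$ and $q:=y_j$. Thus $p^0>\frac72$ and $|q^0|\le\frac14$.

Call an iteration \emph{regular} if $p\ge3$ and $|q|\le1$. As long as every open iteration is regular, $y_{j+1},\dots,y_J$ stay dormant, and the derivatives of $G$ at the iterates agree with those of
\[
\widehat G(p,q,v):=\kappa\,\gamma(B(v))\,\alpha(p)\,\beta(q).
\]
It therefore suffices to prove by induction that all open iterations of the window are regular. For $j=1$, the constant $p=5$ obeys the same update equations, since $\rho'(5)=0$ and $\alpha$ is constant near $5$.

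\begin{theorem}\label{thm:span}
In a span run, the frontier advances by at most one in each window.
\end{theorem}

\begin{proof}
Let $Q$ be the set of indices $a$ whose group is not sampled in the window and for which $|v_a^0-1|<\eta$. It contains at least $85\%$ of $\mathcal A$. Put
\[
\tau_k:=\sum_{0\le l<k}W_l,\qquad P_k(\lambda):=\prod_{0\le l<k}(1-W_l\lambda).
\]
If all open iterations up to $k$ are regular and the group of $a$ is not sampled in iteration $k$, then \eqref{eq:fi} gives
\begin{equation}\label{eq:v}
v_a^{k+1}=v_a^k\,(1-W_k\lambda_a-W_ku_a^k),\qquad u_a:=\kappa\gamma'(B)\alpha(p)\beta(q)\,b'(v_a)/v_a.
\end{equation}
Here $b'(t)/t$ is read as zero near $t=0$. We have $|u_a|\le C_\eta\kappa$, and $u_a=0$ at closed points.

Let $T$ be the last iteration of the window with $\sum_{0\le l<T}W_l^2\le\delta^2$. We prove by induction that for $k\le T$:
\begin{enumerate}
\item[(a)] $v_a^k=v_a^0P_k(\lambda_a)\exp(R_a^k)$ with $|R_a^k|\le\eta$, for all $a\in Q$;
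\item[(b)] if $|\tau_k|\ge\delta$, then iteration $k$ is closed;
\item[(c)] if $|\tau_k|\le2\delta$, then iteration $k$ is regular.
\end{enumerate}
Statement (a) implies (b). Indeed, it gives $|\log v_a^k+\lambda_a\tau_k|\le4\delta^2+3\eta\le\delta/2$. If $|\tau_k|\ge\delta$, it follows that $b(v_a^k)=1$ for all $a\in Q$.

The statements are clear for $k=0$. Assume them for all indices below $k$. If $|\tau_k|>2\delta$, then $|\tau_{k-1}|>\delta$. Iteration $k-1$ is then closed, so (a) persists and (c) is void. It remains to treat $|\tau_k|\le2\delta$. Let $0=k_0<k_1<\dots<k_r=k$ be all indices up to $k$ with $|\tau|\le2\delta$.

\medskip\noindent\emph{Step 1: the iterates follow one flow, forwards and backwards.}
Put $\vartheta_a:=\arctan v_a$ and $X:=(p,q,\vartheta)$, with the norm
\[
\tn X:=|p|+|q|+\avg_a|\vartheta_a|+\max_{a\in Q}|\vartheta_a|.
\]
The functions $B$ and $u_a$ extend smoothly and $\pi$-periodically in the angles. The vector field
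\[
V(X):=-\Big(\rho'(p)+\partial_p\widehat G,\ \ \rho'(q)+\partial_q\widehat G,\ \ \big((\lambda_a+u_a)\sin\vartheta_a\cos\vartheta_a\big)_{a\in\mathcal A}\Big)
\]
is bounded by $C$ and $C$-Lipschitz in this norm, since its entry $a$ depends only on $\vartheta_a$, $p$, $q$ and the average $B$. Its flow $\Phi_t$ is therefore $2$-Lipschitz for $|t|\le4\delta$, and $\tn{\Phi_t(X)-X-tV(X)}\le Ct^2$. Define
\[
h_s:=\tau_{k_{s+1}}-\tau_{k_s},\qquad \xi_s:=\sum_{k_s\le l<k_{s+1}}\big(W_l^2+|S_l|/m\big),
\]
so that $\sum_s\xi_s\le\delta^2+\eta\le2\delta^2$. We claim that
\begin{equation}\label{eq:flow}
h_s^2\le\xi_s\qquad\text{and}\qquad\tn{X^{k_{s+1}}-\Phi_{h_s}(X^{k_s})}\le C\xi_s.
\end{equation}
Given the first inequality, it suffices for the second to compare $X^{k_{s+1}}$ with $X^{k_s}+h_sV(X^{k_s})$. The angles of the groups sampled in these iterations differ by at most $C$. They lie outside $Q$ and make up a fraction at most $\xi_s$ of $\mathcal A$, so they contribute at most $C\xi_s$. For the other coordinates we distinguish two cases.

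If $k_{s+1}=k_s+1$, then $h_s=W_{k_s}$, and the comparison is exact for $p$ and $q$. For each angle, \eqref{eq:v} gives an error of at most $Ch_s^2$. This is because $t\mapsto\arctan(v_a(1+t))$ has derivative $\sin\vartheta_a\cos\vartheta_a$ at $0$, and its second derivative on $[-\frac12,\frac12]$ is bounded uniformly in $v_a$.

If $k_{s+1}>k_s+1$, then $\tau$ leaves $[-2\delta,2\delta]$. It returns on the same side, since all $|W_l|\le\delta$. Hence $|h_s|\le\max\{|W_{k_s}|,|W_{k_{s+1}-1}|\}$, and by (b) the iterations $k_s,\dots,k_{s+1}-1$ are closed. Each remaining coordinate thus takes Euler steps for its own scalar field, $-\rho'$ or $t\mapsto-\lambda_at$. By Lemma~\ref{lem:shift}, it moves along the flow of that field for a time within $C\xi_s$ of $h_s$. In the variables $p,q,\vartheta_a$ these fields are bounded and Lipschitz, and they agree with $V$ at $X^{k_s}$. The error is again at most $C\xi_s$, which proves \eqref{eq:flow}.

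\medskip\noindent\emph{Step 2: proof of (c).}
By \eqref{eq:flow}, consecutive points of the sequence $\Phi_{-\tau_{k_s}}(X^{k_s})$ differ by at most $C\xi_s$. Therefore $\tn{X^k-X^0}\le C(\delta+\delta^2)\le\frac12$, and iteration $k$ is regular.

\medskip\noindent\emph{Step 3: proof of (a).}
Fix $a\in Q$. The function $u_a$ is $C_\eta\kappa$-Lipschitz in $\tn\cdot$. By (b), every open iteration before $k$ is some $k_s$ with $k_{s+1}=k_s+1$. Taking logarithms in \eqref{eq:v} gives
\[
\Big|R_a^k+\sum_{s<r}h_su_a(X^{k_s})\Big|\le C_\eta\kappa\sum_{0\le l<k}W_l^2.
\]
For $|\tau|\le2\delta$ define $I(X,\tau):=\int_0^\tau u_a(\Phi_{-t}(X))\,dt$. This function is bounded by $C_\eta\kappa$ and is $C_\eta\kappa$-Lipschitz in $X$. It satisfies
\[
I(\Phi_h(X),\tau+h)-I(X,\tau)=\int_0^hu_a(\Phi_t(X))\,dt.
\]
Together with \eqref{eq:flow}, this yields
\[
\big|I(X^{k_{s+1}},\tau_{k_{s+1}})-I(X^{k_s},\tau_{k_s})-h_su_a(X^{k_s})\big|\le C_\eta\kappa\,\xi_s.
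\]
Summing over $s$ gives $|R_a^k|\le C_\eta\kappa\le\eta$. The induction is complete, and all open iterations up to $T$ are regular.

\medskip\noindent\emph{Step 4: no later iteration of the window is open.}
Suppose that $k>T$ is the first open one. Then $W_T\ne0$ and $\sum_{0\le l<k}W_l^2>\delta^2$. At most $3\%$ of the indices satisfy $|\lambda_a-1/W_T|<\frac1{100}$. For all others, the factor in \eqref{eq:v} at iteration $T$ equals $1-W_T\lambda_a$ up to a relative error $C_\eta\kappa$. The iterations strictly between $T$ and $k$ are closed. Hence, for the remaining $a\in Q$,
\[
v_a^k=v_a^0P_k(\lambda_a)\exp(R_a),\qquad|R_a|\le2\eta.
\]
Since iteration $k$ is open, at least $70\%$ of all indices also satisfy $|v_a^k-1|<\eta$. For these, $|\log|P_k(\lambda_a)||\le6\eta$. This inequality therefore holds at $0.7D$ or more of the $D$ equally spaced curvatures. But $P_k$ has at most $m$ factors, so Lemma~\ref{lem:poly} bounds their number by $24D\sqrt{6\eta}/\delta+2(m+1)<0.7D$. This is a contradiction.
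\end{proof}

\begin{theorem}\label{thm:newton}
In a Newton run, the frontier advances by at most one in each window.
\end{theorem}

\begin{proof}
All components have the same Hessian, so $A^k=D^2F(x^k)$. Let $U$ be the set of groups sampled in the window. Let $\bar v$ be $v$ with the coordinates in $U$ set to zero. At an open point,
\begin{equation}\label{eq:open}
1-2\eta\le\|\bar v\|\le\|v\|\le1+\eta.
\end{equation}
The $v$-part of $g^k$ is $v^k-z^k+\nabla_vG$, where $z^k\ge0$ is supported on $U$. With $t_k:=1/(1+\mu_k)\in(0,1]$, the $v$-part of \eqref{eq:newton} reads
\begin{equation}\label{eq:vn}
v^{k+1}=(1-t_k)v^k+t_k(z^k+e^k).
\end{equation}
Here $e^k$ collects the residual and the derivatives of $G$. In closed iterations, $\|e^k\|\le\kappa/16$.

Now consider an open regular iteration that is preceded only by regular open iterations and closed ones, and drop its index. Let $Z:=\|d_v\|+|d_p|$ if $p\in[\frac72,4]$, and $Z:=\|d_v\|$ otherwise. In the first case $\rho''(p)=1$. In the second, $\widehat G$ does not depend on $p$ locally. Since $\rho''(q)=\kappa/4$ and $\beta''(q)=0$, the equation for $q$ gives
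\[
(\kappa/4+\mu)|d_q|\le C_\eta\kappa(1+Z),\qquad\text{so that}\qquad|d_q|\le C_\eta(1+Z).
\]
The equations for $p$ and $v$ then give $Z\le t\|z\|+4+C_\eta\kappa(1+Z)$. Consequently,
\begin{equation}\label{eq:e}
Z\le2t\|z\|+9\qquad\text{and}\qquad\|e\|\le C_\eta\kappa\,(1+t\|z\|).
\end{equation}

Let $k>0$ be open, and assume that all earlier open iterations are regular. We first show that each of them satisfies $t\|z\|\le10$. Suppose that an open $l<k$ does not, and let $l'\le k$ be the next open iteration. By \eqref{eq:vn},
\[
v^{l'}=\nu v^{l+1}+(1-\nu)(z'+e')
\]
with $\nu\in[0,1]$, $\|e'\|\le\eta$, and $z'\ge0$ supported on $U$. Put $R:=\nu t_l\|z^l\|$. The vector $\nu t_lz^l+(1-\nu)z'$ is supported on $U$ and has norm at least $R$. By \eqref{eq:e} and $\|v^l\|\le2$, it differs from $v^{l'}$ by at most $0.3R+\eta$. The lower bound in \eqref{eq:open} forces $R\ge3$. Then $\|v^{l'}\|\ge0.7R-\eta\ge2$, which contradicts the upper bound.

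It follows that $\|e^l\|\le\eta$ for all $l<k$. Equations \eqref{eq:open} and \eqref{eq:vn} give
\[
1-3\eta\le\|\bar v^k\|-\eta\le\prod_{0\le l<k}(1-t_l).
\]
Hence $\sum_{0\le l<k}t_l\le4\eta$ and $\mu_l\ge1/(2t_l)$. As long as $p\ge3$ and $|q|\le1$, we have $\rho''\ge0$ and $|\rho'|\le C$ at both coordinates, and all other terms in their equations are at most $C_\eta\kappa$. Thus $|d_p^l|+|d_q^l|\le C/\mu_l\le Ct_l$. By induction on $l$, the total movement of $p$ and $q$ before iteration $k$ is at most $C\eta\le\frac12$. So iteration $k$ is regular.
\end{proof}

\begin{theorem}\label{thm:momentum}
In a momentum run, the frontier advances by at most $2+\log_2m$ in each window.
\end{theorem}

\begin{proof}
Let $h_k$ be the mean of $v^k$ over the groups not sampled in the window, and let $\nu_k:=h_k-h_{k-1}$. In open iterations, $|h_k-1|\le2\eta$. Since $\|\nabla H\|\le\frac12$ and $W_k\ge0$, \eqref{eq:fi} gives
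\begin{equation}\label{eq:vel}
\nu_{k+1}\le\theta_k\nu_k-W_k/3
\end{equation}
throughout the window. Let $k_j$ be the iteration in which $y_j$ first becomes nonzero. By \eqref{eq:chain} it is open, and $y_{j-1}^{k_j}>\frac72$.

Suppose that $k_{j-1}<k_j<k_{j+1}$ lie in the window. For $k_j\le k<k_{j+1}$ put $a_k:=\sum_{l=k}^{k_{j+1}-1}\theta_{k+1}\cdots\theta_l$, where the empty product is $1$. Since $|\partial F/\partial y_j|\le C$, we have $\frac72<y_j^{k_{j+1}}\le C\sum_kW_ka_k$. Iterating \eqref{eq:vel} gives
\[
-4\eta\le h_{k_{j+1}}-h_{k_j}\le\theta_{k_j}\nu_{k_j}a_{k_j}-\tfrac13\sum_kW_ka_k.
\]
As $a_{k_j}\le k_{j+1}-k_j$, it follows that $\nu_{k_j}(k_{j+1}-k_j)\ge1/C$. Reading \eqref{eq:vel} backwards, we obtain $\nu_k\ge\nu_{k_j}>0$ for $k_{j-1}<k\le k_j$. Hence $\nu_{k_j}(k_j-k_{j-1})\le4\eta$, and so $k_{j+1}-k_j\ge2(k_j-k_{j-1})$. The claim follows because a window has at most $m$ iterations.
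\end{proof}

We can now prove the main result. Recall the quantities in \eqref{eq:par}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all $n\ge1$, $L,M,\Delta>0$ and $\sigma\ge\eps>0$.
\begin{enumerate}
\item[(a)] If $N_1\ge1/c$, there is a problem satisfying A\ref{a:gap}--A\ref{a:var} on which every span run that reaches an $\eps$-critical point has cost at least $c\,s_*N_1$.
\item[(b)] If $N_2\ge1/c$ and $\eps\le L^2/M$, there is a problem satisfying A\ref{a:gap}--A\ref{a:hess} on which every Newton run that reaches an $\eps$-critical point has cost at least $c\,s_*N_2$.
\item[(c)] If $N_1\ge\log(2s_*)/c$, there is a problem satisfying A\ref{a:gap}--A\ref{a:var} on which every momentum run that reaches an $\eps$-critical point has cost at least $c\,s_*N_1/\log(2s_*)$.
\end{enumerate}
The dimensions are $O(N_1+s_*^2)$, $O(N_2+s_*)$ and $O(N_1+s_*)$, respectively. In each problem the components are $C^\infty$ and differ only by linear functions.
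\end{theorem}

\begin{proof}
The constants $\delta$, $\eta$ and $\kappa$ are now fixed. Replace $f_i$ by $x\mapsto(16\eps\ell/\kappa)f_i(x/\ell)$ and $x^0$ by $\ell x^0$. Runs for the new problem correspond to runs for the old one with the same cost, and the tolerance $\eps$ in \eqref{eq:newton} corresponds to $\kappa/16$.

By Lemma~\ref{lem:basic}, there is an absolute $C_0\ge1$ such that the new gradients are $(C_0\eps/\ell)$-Lipschitz and the gap is at most $C_0\eps\ell J$. In case (b), the Hessians are $(C_0\eps/\ell^2)$-Lipschitz. Choose $\ell=C_0\eps/L$ in cases (a) and (c), and $\ell=C_0\sqrt{\eps/M}\ge C_0\eps/L$ in case (b). With
\[
J:=\Big\lfloor\frac{\Delta}{C_0\eps\ell}\Big\rfloor,\qquad m:=\max\Big\{1,\ \min\Big\{n,\Big\lfloor\Big(\frac{\kappa\sigma}{64\eps}\Big)^2\Big\rfloor\Big\}\Big\},
\]
the assumptions hold. Moreover $m$ has order $s_*$, and $J$ has order $N_1$ or $N_2$, respectively.

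By Lemma~\ref{lem:basic}(iv), the gradient norm is at least $8\eps$ while the frontier is at most $J$. Divide the run into stages, each consisting of a maximal, possibly empty, window and the next iteration. Every stage except the last costs more than $\eta m$. By Theorems~\ref{thm:span}--\ref{thm:momentum}, a stage advances the frontier by at most $a=2$ in cases (a) and (b), and by at most $a=3+\log_2m$ in case (c). The cost is therefore at least $\eta m(J/a-1)$. For small $c$ the hypotheses give $J\ge2a$, and the bounds follow.
\end{proof}

Since one problem serves all runs of a given type, the bounds hold for every outcome of a randomized method. Averaging the iterates does not help either, because the condition $y_J\le4$ is preserved under convex combinations.

The matching upper bounds follow from the standard arguments of \citet{GL} and \citet{NP}. The appendix contains the short proof.

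\begin{theorem}\label{thm:upper}
Suppose A\ref{a:gap}--A\ref{a:var} hold and $\sigma\ge\eps$. There is a span run with uniformly random samples of constant size that reaches an $\eps$-critical point at cost $O(s_*(1+N_1))$ with probability at least $\frac34$. If A\ref{a:hess} holds as well, there is a Newton run that does so at cost $O(s_*(1+N_2))$.
\end{theorem}

\section{Practical Considerations}\label{sec:practice}

\subsection{Sample Selection and Sample Size}

Within span runs and Newton runs, no selection rule improves the worst-case cost of uniform sampling by more than a constant factor. The same is true of rules that increase or decrease the sample size. Such rules can still remove the need to know $L$ and $\sigma$, and they can exploit structure such as low dimension or unequal gradient norms. For $n\ge\sigma^2/\eps^2$, Theorem~\ref{thm:main}(b) also shows that $\eps^{-7/2}$ is the exact rate of subsampled second-order methods satisfying \eqref{eq:newton}.

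\subsection{Curvature Information}

ASTR may stop its conjugate gradient solver early, in which case \eqref{eq:newton} need not hold. Under its own assumptions, which do not include A\ref{a:hess}, the larger bound $\Omega(s_*N_1)$ applies nonetheless. As in the examples of \citet{CGT10}, we prescribe the derivatives at the iterates.

Consider an algorithm that, in each iteration, evaluates the gradients of a nonempty sample at the current iterate and then takes a step or returns to an earlier iterate. In each iteration it may also request finitely many values and higher derivatives of any components at any points, free of charge, and make a random choice among finitely many alternatives. Call it \emph{curvature-based} if, as long as all derivatives of order two or more that it has received are zero, each iteration terminates and each step lies in the span of the sampled gradients.

\begin{theorem}\label{thm:astr}
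There is an absolute constant $c>0$ with the following property. If $\sigma\ge\eps$ and $N_1\ge1/c$, then for every curvature-based algorithm there is a problem satisfying A\ref{a:gap}--A\ref{a:var} on which it never reaches an $\eps$-critical iterate at cost less than $c\,s_*N_1$.
\end{theorem}

\begin{proof}
Take the problem of Theorem~\ref{thm:main}(a) for the parameters $L/C_1$ and $\Delta/2$, where $C_1$ is a large absolute constant. Simulate the algorithm with the true values and gradients, but answer zero for all higher derivatives. Over all random outcomes and up to cost $c\,s_*N_1$, its iterates and query points form a finite set $\mathcal Z$. Each of these iterates ends a span run, so for small $c$ none is $\eps$-critical.

Let $\chi$ be a smooth radial cutoff with a fixed profile, equal to $1$ near $0$ and to $0$ outside the unit ball. Set
\[
\widetilde F(x):=F(x)-\sum_{z\in\mathcal Z}\chi\Big(\frac{x-z}r\Big)\big(F(x)-F(z)-\langle\nabla F(z),x-z\rangle\big),\qquad\widetilde f_i:=\widetilde F+f_i-F.
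\]
For small $r$ the balls around the points of $\mathcal Z$ are disjoint. Taylor's theorem then gives $\|D^2\widetilde F\|\le CL/C_1\le L$ and $|\widetilde F-F|\le\Delta/4$. Since $f_i-F$ is linear, A\ref{a:gap}--A\ref{a:var} hold. Near each $z\in\mathcal Z$, the function $\widetilde f_i$ is affine and has the value and gradient of $f_i$ at $z$. The simulation is therefore the true behavior of the algorithm on the new problem.
\end{proof}

ASTR with sampled Hessians or their diagonals is curvature-based for the exact, truncated conjugate gradient and truncated Lanczos solvers. With a zero matrix, each of these returns a multiple of the sampled gradient, and \citet{MS} show that the radius reduction terminates.

\subsection{Storing One Vector}

The restriction on memory cannot be dropped. On our hard problems, a method can compute
\[
u:=\frac1{|S|}\sum_{i\in S}\nabla f_i(x^0)-\nabla f_1(x^0)
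\]
once, from a uniform sample of size $O(s_*)$. With probability at least $\frac34$, the vector $\nabla f_1(x)+u$ is then within $\eps/4$ of $\nabla F(x)$ for all $x$. This is the control variate of \citet{JZ}. Gradient descent with this estimate solves the problem of Theorem~\ref{thm:main}(a) at cost $O(s_*+N_1)$, compared with $\Omega(s_*N_1)$ without the stored vector.

\section{Final Remarks}\label{sec:final}

We have determined, up to absolute constants, the worst-case gradient cost of span runs and of Newton runs on nonconvex finite sums. For momentum runs the bounds differ by a logarithm. In none of these classes can the choice of samples replace variance reduction.

The hard problems are nonconvex and high-dimensional, so the results are consistent with the good performance of ASTR on data sets with few features. They do not cover limited-memory quasi-Newton matrices or diagonal scalings built from past gradients, since these store vectors. It remains open whether Theorem~\ref{thm:main}(b) extends to Krylov solvers that are stopped early, and what the corresponding bounds are for convex problems with unrestricted step sizes.

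\appendix
\section{Proofs of Lemma~\ref{lem:basic} and Theorem~\ref{thm:upper}}

\subsection{Proof of Lemma~\ref{lem:basic}}

Term $j$ of $\varphi$ is supported in the closed set $\{y_{j-1}\ge\frac72,\ y_l\le\frac52\text{ for all }l\ge j\}$. These sets are pairwise disjoint, so locally at most one term is present.

Let $\Omega:=\sum_{l>j}\omega(y_l)$. Since $\omega\ge0$, we have $(\omega')^2\le2\|\omega''\|_\infty\,\omega$. Hence $\|\nabla\Omega\|\le C$ wherever $\Omega\le\frac1{10}$, and elsewhere term $j$ vanishes locally. The second and third derivatives of $\Omega$ are diagonal with bounded entries. Therefore $\varphi$ and its first three derivatives are bounded by $C$ in operator norm.

(i) The linear terms in \eqref{eq:fi} have mean zero over $i$, and they vanish if $m=1$. The squared norm of their gradients is at most $4\big((m-1)+(2m-1)^2\big)/m\le16m$. The bound on the gap follows from $\rho\ge-C$, $\rho(0)=0$, $H\ge H(\one)$ and $0\le G\le C$.

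(ii) For $b=b_\eta$ and any direction $d$, we have $|\avg_ab'(v_a)d_a|\le C_\eta\|d\|$ and $|\avg_ab''(v_a)d_a^2|\le C_\eta\|d\|^2$. In the other two problems, $\gamma(B(v))$ is a smooth function of $\|v-\one\|^2$ that vanishes for $\|v-\one\|\ge\eta$, so its first three derivatives are bounded by $C_\eta$. The claims follow from the product rule and the bounds on the derivatives of $\rho$ and $H$.

(iii) This follows from the supports of $\gamma$, $\alpha$, $\beta$ and $\omega$. In the last case, the terms before $j$ vanish locally because $y_{j-1}>\frac52$, and the terms after $j$ vanish locally because $\alpha(y_l)$ does for all $l\ge j$.

(iv) Suppose that $\|\nabla F\|<\kappa/2$. By (ii), $\|\nabla H\|$ and all $|\rho'(y_l)|$ are at most $C_\eta\kappa$. In all three problems,
\[
\|\nabla H\|\ge\tfrac13\min\{1,\|v-\one\|\}\qquad\text{and}\qquad B\le4\|v-\one\|^2/\eta^2.
\]
Hence $\gamma(B)=1$. Moreover every $y_l$ lies in $(-2,2)\cup(4,\infty)$. Let $j-1\ge0$ be the last index with $y_{j-1}>4$. Then $j\le J$ and locally $\varphi=\beta(y_j)$. So $\partial F/\partial y_j=r_0(y_j)+\kappa r_1(y_j)-\kappa\le-\kappa/2$, a contradiction.\qed

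\subsection{Proof of Theorem~\ref{thm:upper}}

Draw independent uniform subsets of size $s=\min\{n,\lceil C\sigma^2/\eps^2\rceil\}$. Let $\bar g^k$ be the mean of the sampled gradients and $e^k:=\bar g^k-\nabla F(x^k)$. Then $\mathbb E\|e^k\|^2\le\eps^2/C$.

For $d^k=-\bar g^k/L$, A\ref{a:lip} gives $F(x^{k+1})\le F(x^k)-(\|\nabla F(x^k)\|^2-\|e^k\|^2)/(2L)$. Therefore
\[
\mathbb E\min_{k<K}\|\nabla F(x^k)\|^2\le2L\Delta/K+\eps^2/C.
\]

For the Newton run, let $A^k=D^2F(x^k)$ and let $d^k$ minimize $\langle\bar g^k,d\rangle+\frac12d^\top A^kd+\frac M3\|d\|^3$. With $\mu_k=M\|d^k\|$, we have $(A^k+\mu_kI)d^k=-\bar g^k$ and $A^k+\mu_kI\succeq0$ \citep{NP}. By A\ref{a:hess},
\begin{align*}
F(x^{k+1})-F(x^k)&\le\|e^k\|\|d^k\|-\tfrac M3\|d^k\|^3\le\|e^k\|^{3/2}/\sqrt M-\tfrac M6\|d^k\|^3,\\
\|\nabla F(x^{k+1})\|&\le\|e^k\|+\tfrac32M\|d^k\|^2.
\end{align*}
Summing the first inequality and inserting it into the second yields
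\[
\mathbb E\min_{k\le K}\|\nabla F(x^k)\|^{3/2}=O\big(\sqrt M\Delta/K+\eps^{3/2}/C^{3/4}\big).
\]
Both claims follow from Markov's inequality, with $C$ large and $K$ a sufficiently large multiple of $1+N_1$ or $1+N_2$, respectively.\qed

\end{document}
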